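# Derivative-Free Methods Beyond Monotonicity: A Real Half-Axis Criterion for Secant and Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study which Lipschitz equations on $\mathbb R^n$ a deterministic method can solve with a number of function evaluations independent of $n$. We first treat classes defined by quadratic secant inequalities, that is, by conditions on the two Barzilai–Borwein parameters. Such a class, if it is uniformly bi-Lipschitz and contains a positive multiple of the identity, is solvable exactly when it contains no negative multiple of the identity. One parameter-free method solves all the solvable classes at a cost polynomial in the condition measure of their linear members. For $m$ inequalities and ill-conditioned classes, we match the linear complexity within a factor $C^m$. In particular, the right angle in the definition of monotonicity may be replaced by any angle smaller than $\pi$. We then treat smooth mappings whose Jacobians have eigenvalues in a given open set, with norm and resolvent bound $K$ and no prescribed bound on second derivatives. They are solvable for every $K$ exactly when the set misses a real half-axis. Linear systems with one eigenvalue cluster at $1$, or two at $\pm1$, need $O(\log K)$ evaluations to halve the residual. For large $K$, nonlinear systems need at least $\exp(K^c)$ in the first case and admit no dimension-free bound in the second.

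**Keywords:** nonlinear equations; derivative-free method; Barzilai–Borwein parameters; evaluation complexity; convex integration

**MSC:** 65H10; 65Y20; 90C56; 47J25

## 1. Introduction

Many problems in optimization, equilibrium modelling and imaging lead to a large system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

for which only values of $F$ are available. A method for such a system is most useful when its number of evaluations does not grow with $n$.

For $x\ne x'$, put $s=x-x'$ and $y=F(x)-F(x')$. Barzilai and Borwein (BB) [1] introduced the parameters $\tau^{BB1}=\|s\|^2/\langle y,s\rangle$ and $\tau^{BB2}=\langle y,s\rangle/\|y\|^2$. We record both in the *secant number* $z\in\mathbb C$, defined up to conjugation by

$$\operatorname{Re}z=\frac{\langle y,s\rangle}{\|s\|^2},\qquad |z|=\frac{\|y\|}{\|s\|}. \tag{2}$$

Thus $\tau^{BB1}=1/\operatorname{Re}z$ and $\tau^{BB2}=\operatorname{Re}(1/z)$. The secant numbers form the scaled relative graph of Ryu, Hannah and Yin [2]. Monotonicity says that they lie in the right half-plane.

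For monotone equations, Solodov and Svaiter [3] introduced the hyperplane projection step, and Zhang and Zhou [4] combined it with a BB direction. Awwal et al. [5] proposed a two-step scheme that uses both BB parameters. They motivate these parameters by nearly symmetric Jacobians with clustered eigenvalues, while their convergence proof rests on monotonicity. Recent work on projection methods [6,7] weakens the Lipschitz assumption but keeps monotonicity.

Beyond monotonicity, methods have been developed for particular inequalities. For $L$-Lipschitz mappings with $\langle y,s\rangle\ge-\varrho\|y\|^2$, Lee and Kim [8] treated $\varrho L<1/2$, and Alacaoglu, Kim and Wright [9] reached $\varrho L<1$. Evens et al. [10] studied semimonotone operators. For linear systems, on the other hand, there is a general theory, in which the best rate is determined by the Green function of a set containing the spectrum [11]. Azizian et al. [12] applied that theory to nonlinear problems and obtained local guarantees.

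This leaves two questions about the hypotheses used in [5]. Which conditions on the BB parameters make (1) globally solvable, and at what cost? Can conditions on the eigenvalues of the Jacobian replace them? Our results, for deterministic methods, are as follows.

1. A recursive two-step scheme solves every Lipschitz equation whose secant numbers stay away from $(-\infty,0]$. It has a parameter-free version (Theorem 1).
2. For classes defined by quadratic secant inequalities and satisfying Assumption 2, this condition is also necessary. When it holds, the cost per digit of accuracy lies between $c/g$ and $C(1+1/g)^{14}$, where $e^{-g}$ is the optimal linear convergence factor. For $m$ inequalities it is at most $C^m(1+1/g)$ (Theorems 2 and 3).
3. A half-axis criterion also decides when an eigenvalue condition suffices. Here the linear theory fails: the nonlinear problem can be exponentially harder, or have no dimension-free bound at all (Theorem 4).

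To our knowledge, neither classification was known. The tools that we borrow are credited where they are used.

The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and $C,c$ denote positive absolute constants that may change between lines. Section 2 gives the methods and their analysis. Section 3 proves the lower bounds and the two classifications. Section 4 treats a deblurring model, and Section 5 concludes.

## 2. Recursive Two-Step Scheme and Its Convergence Analysis

We first fix the measure of cost.

**Definition 1.** *Let $\mathcal C$ be a class of mappings $\mathbb R^n\to\mathbb R^n$, with $n$ arbitrary, and let $0<\epsilon\le1/2$. We denote by $N(\mathcal C,\epsilon)$ the least $N$ such that, in every dimension, some deterministic method using at most $N$ evaluations returns $x$ with $\|F(x)\|\le\epsilon\|F(x_0)\|$, for all $F\in\mathcal C$ and all starting points $x_0$. If there is no such $N$, we set $N(\mathcal C,\epsilon)=\infty$.*

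**Assumption 1.** *The mapping $F$ is $L$-Lipschitz, and there is a positive $1$-Lipschitz function $d$ such that all secants satisfy*

$$\|y+ts\|\ge d(t)\|s\|,\qquad t\ge0.$$

*We write $\mathcal I=\int_0^{2L}dt/d(t)$.*

Since $\|y+ts\|=|z+t|\,\|s\|$, such a function $d$ exists exactly when the closure of the set of secant numbers misses $(-\infty,0]$.

A *solver* for a mapping $H$ is a procedure $S$ such that $\|H(S(x,b))-b\|\le\frac12\|H(x)-b\|$ for all $x$ and $b$. The symbol $\Delta$ denotes the difference of values at two arbitrary points.

**Lemma 1.** *Let $X,Y:\mathbb R^n\to\mathbb R^n$ and $h=t'-t\ge0$, and suppose that $\|\Delta Y+t'\Delta X\|\ge8h\|\Delta X\|$. If $S$ is a solver for $Y+t'X$, then the two steps*

$$w=S(x,b+hX(x)),\qquad x^+=S(w,b+hX(w))$$

*define a solver for $Y+tX$.*

**Proof of Lemma 1.** Put $r=Y+tX-b$ and $e=r(w)+h(X(w)-X(x))$. The first call starts with residual $r(x)$ and ends with residual $e$, so $\|e\|\le\frac12\|r(x)\|$. By hypothesis,

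$$8h\|X(w)-X(x)\|\le\|e-r(x)\|\le\tfrac32\|r(x)\|.$$

Hence $\|r(w)\|\le\frac{11}{16}\|r(x)\|$. The second step gives the same factor, and $(11/16)^2<1/2$. □

> **Algorithm 1: Recursive two-step scheme**
>
> **Input:** $x_0$ and a grid $0=t_0<\dots<t_J$, with $h_j=t_{j+1}-t_j$.
>
> **Step 1:** Define $S_J(x,b)=(b-F(x))/t_J$.
>
> **Step 2:** For $j<J$, define $S_j(x,b)=S_{j+1}(w,b+h_jw)$, where $w=S_{j+1}(x,b+h_jx)$.
>
> **Step 3:** For $k=0,1,\dots$, compute $x_{k+1}=S_0(x_k,0)$.

One iteration uses $2^J$ evaluations and stores $O(J)$ vectors.

**Theorem 1.** *Suppose that Assumption 1 holds. Then (1) has a unique solution $x^*$.*

*(i) Take $h_j=d(t_j)/9$, and let $J$ be the first index with $t_J\ge2L$. Then $\|F(x_k)\|\le2^{-k}\|F(x_0)\|$ and $x_k\to x^*$. Each iteration uses at most $2e^{7\mathcal I}$ evaluations.*

*(ii) There is a method, using neither $L$ nor $d$, that halves the residual with at most $e^{C(1+\mathcal I)}$ evaluations.*

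**Proof of Theorem 1.** (i) Let $r=F(x)+t_Jx-b$. The point $x^+=S_J(x,b)=x-r/t_J$ has residual $F(x^+)-F(x)$, whose norm is at most $L\|r\|/t_J\le\|r\|/2$. So $S_J$ is a solver for $F+t_JI$.

We have $d(t_{j+1})\ge d(t_j)-h_j\ge8h_j$. By Lemma 1 and backward induction, $S_j$ is a solver for $F+t_jI$ for every $j$. Since $\|y\|\ge d(0)\|s\|$, the iterates form a Cauchy sequence, and its limit is the only zero.

On $[t_j,t_{j+1}]$ we have $d\le\frac{10}9d(t_j)$, so this interval contributes at least $1/10$ to the integral of $1/d$. Thus $J\le10\mathcal I+1$ and $2^J\le2e^{7\mathcal I}$.

(ii) Compute $\sigma=\|y\|/\|s\|\in[d(0),L]$ from any one secant. Say that a grid has order $p$ if it has at most $p$ steps $h_j=2^{k_j}\sigma$, where the $k_j$ are integers with $|k_0|\le p$ and $|k_{j+1}-k_j|\le1$. There are at most $C^p$ such grids. For $p=1,2,\dots$, try one iteration with each of them, and accept the first result that halves the residual.

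The proof of (i) applies to the grid determined by $d(t_j)/18<2^{k_j}\sigma\le d(t_j)/9$. It has at most $20\mathcal I+1$ steps, and its consecutive exponents differ by at most one. Also $d(t)\le d(0)+t$ gives $\mathcal I\ge\ln(1+2L/d(0))$, so $|k_0|\le C(1+\mathcal I)$. The search therefore ends at an order $p\le C(1+\mathcal I)$. □

**Remark 1.**

*(i) If $x^*$ lies in a closed convex set $\Lambda$, as in [5], the feasible points $P_\Lambda x_k$ satisfy $\|F(P_\Lambda x_k)\|\le(L/d(0))\|F(x_k)\|$.*

*(ii) Algorithm 1 is a quantitative form of the classical method of continuity. Nested contractions were used for monotone equations by Gaponenko [13]. Homotopy arguments with scaled relative graphs are used for stability analysis in [14].*

We now relate the cost to the linear theory.

**Definition 2.** *A secant class $\mathcal C$ consists of all mappings whose secants satisfy a given family of inequalities*

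$$\alpha_i\|y\|^2+\beta_i\langle y,s\rangle+\gamma_i\|s\|^2\ge0$$

*with real coefficients. Its region is $W=\{z\in\mathbb C:\alpha_i|z|^2+\beta_i\operatorname{Re}z+\gamma_i\ge0\text{ for all }i\}$.*

Lipschitz continuity, strong monotonicity, cocoercivity and the secant conditions of [8–10] all have this form.

**Assumption 2.** *The region $W$ is bounded and $0\notin W$. It contains a real number $a>0$ and at least one other point.*

In other words, the class is uniformly bi-Lipschitz, contains $aI$, and is not trivial.

The map $z\mapsto(\operatorname{Re}z,|z|^2)$ turns the inequalities into half-planes. It turns arcs of circles or lines orthogonal to the real axis into segments. This gives the following *arc property* (compare [15]): if two points of the closed upper half-plane lie in $W$, then so does the orthogonal arc between them. The property is invariant under real Möbius maps, and it shows that $W$ is connected.

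Hence the component $\Omega$ of $\widehat{\mathbb C}\setminus W$ containing $\infty$ is simply connected. We use standard facts about its Green function $g_\Omega$ [16]. It increases with the domain and, when extended by zero, is continuous and subharmonic away from its pole. The hyperbolic distance $\rho_\Omega$, normalized to have density $2/(1-|z|^2)$ in the unit disc, satisfies

$$e^{\rho_\Omega}=\coth(g_\Omega/2),\qquad 2/g_\Omega\le e^{\rho_\Omega}\le1+2/g_\Omega. \tag{3}$$

When $0\in\Omega$, we write $g=g_\Omega(0,\infty)$.

For real $\xi\notin W$, let $T(\xi)$ be the least number of evaluations used by a solver for $F-\xi I$ that works throughout $\mathcal C$. Here a solver receives the value of $F$ at its input and returns the value at its output. For $\xi=\infty$ we use the mapping $I$ in place of $F-\xi I$, so $T(\infty)\le1$.

An open disc of the Riemann sphere is *admissible* if it is symmetric about the real axis and misses $W$. The next lemma gives the cost of moving within such a disc.

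**Lemma 2.** *Suppose that Assumption 2 holds. If $D$ is admissible and $\xi,\xi'\in D\cap(\mathbb R\cup\{\infty\})$, then*

$$T(\xi)\le Ce^{\rho_D(\xi,\xi')}\,T(\xi').$$

**Proof of Lemma 2.** Choose a real Möbius map $(a_{21}+a_{22}z)/(a_{11}+a_{12}z)$ that takes $D$ onto the left half-plane. Let $-t,-t'$ be the images of $\xi,\xi'$. Put $X=a_{11}I+a_{12}F$ and $Y=a_{21}I+a_{22}F$. By (2),

$$\langle\Delta Y,\Delta X\rangle=\|s\|^2\operatorname{Re}\big[(a_{21}+a_{22}z)\overline{(a_{11}+a_{12}z)}\big]\ge0.$$

The mapping $Y+tX$ is a nonzero multiple of $F-\xi I$, or of $I$. It is bi-Lipschitz, and so it is onto by invariance of domain. Write $T_t$ for the cost of solving it. Exchanging $X$ and $Y$ if necessary, we may assume $t\le t'$. We must prove $T_t\le C(t'/t)T_{t'}$.

Lemma 1 gives $T_t\le2T_{t'}$ when $t\ge7t'/8$. It therefore suffices to treat $t'=16^jt$ with $j\ge1$.

Fix $x_0$ and $b$. Put $G=Y+tX-b$ and $r=\|G(x_0)\|$, and let $x^*$ be the zero of $G$. Subscripts and stars denote values at $x_k$ and $x^*$. Since $\langle\Delta G,\Delta X\rangle\ge t\|\Delta X\|^2$, we have $\|X_0-X^*\|\le r/t$.

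We first approximate $X^*$ by the hybrid proximal extragradient iteration of [17]. Put $\lambda=1/(t'-t)$ and $v_1=X_0$. For $k\ge1$, obtain $x_k$ from $x_{k-1}$ by applying the solver for $Y+t'X$ twice to the equation $\lambda G+X=v_k$. Then set $v_{k+1}=v_k-\lambda G_k$. With $e_k=\lambda G_k+X_k-v_k$ and $e_0=0$, we have $\|e_k\|\le\frac14(\|e_{k-1}\|+\lambda\|G_{k-1}\|)$. By Minkowski's inequality,

$$\sum_{k=1}^N\|e_k\|^2\le\frac19\sum_{k=0}^{N-1}\lambda^2\|G_k\|^2 .$$

The identity $v_k-X^*=X_k-X^*+\lambda G_k-e_k$ gives

$$\|v_{k+1}-X^*\|^2\le\|v_k-X^*\|^2-2\lambda t\|X_k-X^*\|^2-\tfrac12\lambda^2\|G_k\|^2+2\|e_k\|^2 .$$

Summing, and using $\lambda\le1/t$, we obtain $\lambda t\sum_{k=1}^N\|X_k-X^*\|^2\le r^2/t^2$. For $N=120^2t'/t$, the mean $\bar X$ of $X_1,\dots,X_N$ thus satisfies $\|\bar X-X^*\|\le r/(120t)$.

We next turn this distance bound into a residual bound by a recursive regularization, in the spirit of [18]. Put $H=G+15t(X-\bar X)$. Then $\|H(x_0)\|\le17r$ and $\|H(x^*)\|\le r/8$. Six calls of the solver for $Y+16tX$ give a point $x$ with $\|H(x)\|\le17r/64$. Since $\langle G(x),X(x)-X^*\rangle\ge0$,

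$$\|G(x)\|\le\|H(x)-H(x^*)\|\le17r/64+r/8<r/2 .$$

We have shown that $T_t\le6T_{16t}+C(t'/t)T_{t'}$. Iterating,

$$T_t\le\Big(6^j+C\sum_{i<j}6^i16^{j-i}\Big)T_{t'}\le C\,16^j\,T_{t'}. \qquad\square$$

We also need a standard Phragmén–Lindelöf estimate.

**Lemma 3.** *Let $v\ge0$ be continuous for $|z|\le R$ and subharmonic inside, and put $M(t)=\max_{|z|\le t}v$. Suppose that, in the annulus $r\le|z|\le R$, the function $v$ vanishes outside a union of disjoint open sectors of opening $\pi/p$. Then $M(r)\le8(r/R)^pM(R)$.*

**Proof of Lemma 3.** We may assume $4r^p\le R^p$. After a rotation, $\zeta=z^p$ maps each sector onto the right half-plane. In the right half of the unit disc, the semicircle has harmonic measure

$$\omega(\zeta)=\frac2\pi\arg\frac{1+i\zeta}{1-i\zeta}\le\frac4\pi|\zeta| .$$

The maximum principle gives $v\le M(R)\,\omega(\zeta/R^p)+M(r)\,\omega(r^p/\zeta)$. Taking $|\zeta|=4r^p$, we find

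$$M(r)\le M(4^{1/p}r)\le\frac{16}\pi(r/R)^pM(R)+\frac1\pi M(r).$$

The claim follows because $16/(\pi-1)<8$. □

The following lemma shows that a few discs account for the whole hyperbolic distance. It uses the decomposition by maximal discs due to Thurston and to Kulkarni and Pinkall [19].

**Lemma 4.** *Suppose that Assumption 2 holds, that $W$ is defined by $m$ inequalities, and that $W\cap(-\infty,0]=\emptyset$. Then there are $k\le9m$, points $\infty=\xi_0,\xi_1,\dots,\xi_k=0$ of $[-\infty,0]$, and admissible discs $D_j\ni\xi_{j-1},\xi_j$, such that*

$$\sum_{j=1}^k\rho_{D_j}(\xi_{j-1},\xi_j)\le\rho_\Omega(\infty,0)+Cm .$$

**Proof of Lemma 4.** Fix $\xi\in[-\infty,0]$ and send it to $\infty$ by a real Möbius map. The smallest closed disc containing the image of $W$ has a real centre. By minimality, it touches this image in both its closed left half and its closed right half. By the arc property, its highest point belongs to the image.

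Pulling back the exterior of this disc, we obtain an admissible disc $D$ and a point $w\in W\cap\partial D$ with $\operatorname{Im}w>0$. The point $\xi$ lies on the hyperbolic geodesic of $D$ from $w$ to $\bar w$.

In the coordinates $(\operatorname{Re}z,|z|^2)$, the inequalities define a polyhedron with at most $m$ vertices, and $\partial D$ is a supporting line at $w$. So either $D$ is one of the discs excluded by the $m$ inequalities, or $w$ is a vertex. We cover the points $\xi$ of each type by intervals on which

$$\rho_D(\xi,\xi')\le\rho_\Omega(\xi,\xi')+C \tag{4}$$

holds for a single admissible disc $D$.

*Edges.* Map $D$ onto the left half-plane. By the arc property, the finite part of $W\cap\partial D$ becomes $\{iy:r\le|y|\le R\}$, with $0\le r\le R\le\infty$. The corresponding points $\xi$ lie in the interval $[-R,-r]\cap(-\infty,0)$. Take $-t,-t'$ in this interval with $t'\ge2t$, since (4) is trivial for closer points.

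The set $W$ contains the segment $[it'/2,it']$. Comparison with the complement of this segment gives $g_\Omega(z,-t')\le C$ for $|z|\le t'/2$. Lemma 3 with $p=1$ then gives $g_\Omega(-t,-t')\le Ct/t'$. By (3), $\rho_\Omega(-t,-t')\ge\ln(t'/t)-C$, which is (4).

*Vertices.* Normalize $w=i$. Then $D$ is a hemisphere of the Riemann sphere, and $\xi$ is its centre. Divide $\mathbb R\cup\{\infty\}$ into eight closed arcs of spherical length $\pi/4$. An arc containing such a centre lies within bounded hyperbolic distance of that centre in the corresponding hemisphere. So (4) holds on this arc.

We have covered $[-\infty,0]$ by at most $9m$ relatively closed intervals. Choose the points $\xi_j$ in order, so that consecutive points share an interval. By symmetry, $[-\infty,0]$ is a geodesic of $\Omega$. Hence the distances $\rho_\Omega(\xi_{j-1},\xi_j)$ add up to $\rho_\Omega(\infty,0)$, and summing (4) completes the proof. □

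**Theorem 2.** *Suppose that Assumption 2 holds and $W\cap(-\infty,0]=\emptyset$. Then*

$$N(\mathcal C,\epsilon)\le C(1+1/g)^{14}\ln(1/\epsilon),$$

*and the parameter-free method of Theorem 1(ii) uses at most $C(1+1/g)^C\ln(1/\epsilon)$ evaluations. If $\mathcal C$ is defined by $m$ inequalities, then*

$$N(\mathcal C,\epsilon)\le C^m(1+1/g)\ln(1/\epsilon).$$

**Proof of Theorem 2.** Lemmas 2 and 4 give $T(0)\le C^me^{\rho_\Omega(\infty,0)}$. The last assertion follows from (3).

For the other assertions, take $L=\max_W|z|$ and $d(t)=\operatorname{dist}(-t,W)$. The hyperbolic density of $\Omega$ at $-t$ is twice the capacity of the continuum $\{1/(z+t):z\in W\}$. The capacity of a continuum is at least a quarter of its diameter [16]. Since $\max_W|z+t|\ge\max\{t,L-t\}\ge L/2$, this diameter is at least $1/d(t)-2/L$. Integration over $[0,2L]$ gives $\mathcal I\le2\rho_\Omega(\infty,0)+4$. Now apply Theorem 1 and (3). □

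## 3. Lower Bounds and Comparison with Linear Systems

The comparison has two parts, one for secant conditions and one for eigenvalue conditions. Both use the following version of Nemirovsky's resisting oracle [20].

For $z\in\mathbb C$, write

$$[z]=\begin{pmatrix}\operatorname{Re}z&\operatorname{Im}z\\-\operatorname{Im}z&\operatorname{Re}z\end{pmatrix}.$$

For compact $E\subset\mathbb C$, let $M_N(E)$ be the infimum of $\max_E|p|$ over real polynomials of degree at most $N$ with $p(0)=1$. The Bernstein–Walsh inequality [16] gives

$$M_N(E)\ge e^{-Ng_E(0)}, \tag{5}$$

where $g_E$ is the Green function of the exterior of $E$ with pole at $\infty$. If $E$ contains a circle surrounding $0$, then $M_N(E)=1$ by the maximum principle.

**Lemma 5.** *Given $E$ and $N$, there are a finite direct sum $A$ of blocks $[z]$ with $z\in E$, of some order $n_0$, and a unit vector $b$, with the following property. Let $a\in\mathbb R$ and $n\ge n_0+N+1$. For every deterministic method using $N$ evaluations, there is an isometry $U:\mathbb R^{n_0}\to\mathbb R^n$ such that, on*

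$$F(x)=UAU^Tx+a(I-UU^T)x-Ub, \tag{6}$$

*the method started at $0$ returns a point with residual at least $M_N(E)\|F(0)\|$.*

**Proof of Lemma 5.** By the minimax theorem, some probability measure $\nu$ on $E$ satisfies $\int|p|^2d\nu\ge M_N(E)^2$ for all the polynomials under consideration. Only finitely many moments are involved. By Carathéodory's theorem, we may take $\nu$ to have finitely many atoms $z_i$, with masses $\nu_i$. Put $A=\bigoplus[z_i]$ and $b=\bigoplus(\sqrt{\nu_i},0)$. Then $\|p(A)b\|\ge M_N(E)$.

Let $\mathcal K_k=\operatorname{span}(b,\dots,A^{k-1}b)$ and $\mathcal K_0=\{0\}$. Denote the queries by $q_0,\dots,q_{N-1}$ and the output by $q_N$. When $q_k$ is queried, extend $U$ from $\mathcal K_k$ to $\mathcal K_{k+1}$, choosing any new image direction orthogonal to $q_0,\dots,q_k$. At the end, choose all remaining directions orthogonal to $q_0,\dots,q_N$.

Then $U^Tq_k\in\mathcal K_k$. So $F(q_k)$ depends only on the part of $U$ already chosen, and the construction is consistent. Finally, $U^TF(q_N)=-p(A)b$ for some $p$ of degree at most $N$ with $p(0)=1$. □

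**First comparison: secant conditions.**

**Theorem 3.** *Let $\mathcal C$ be a secant class satisfying Assumption 2.*

*(i) If $\mathcal C$ contains a negative multiple of the identity, then $N(\mathcal C,\epsilon)=\infty$.*

*(ii) Otherwise $N(\mathcal C,\epsilon)$ is finite, and*

$$\frac1g\le\frac{N(\mathcal C,\epsilon)}{\ln(1/\epsilon)}\le\min\Big\{C^m\Big(1+\frac1g\Big),\ C\Big(1+\frac1g\Big)^{14}\Big\},$$

*where $m\le\infty$ is the number of inequalities.*

*The lower bounds hold already for affine mappings. Thus, for fixed $m$ and $g\le1$, the class has the same complexity as its affine members, up to a constant factor.*

**Proof of Theorem 3.** Apply Lemma 5 with $E=W$ and the number $a$ of Assumption 2. The matrix in (6) is normal and has its spectrum in $W$, so $F\in\mathcal C$. In case (i), the arc property shows that $W$ contains a circle surrounding $0$. Hence $M_N(W)=1$ for every $N$. Case (ii) follows from (5) and Theorem 2. □

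**Corollary 1.** *Consider the mappings with $\mu\|s\|\le\|y\|\le L\|s\|$, where $\kappa=L/\mu\ge2$.*

*(i) Add the condition that the angle between $s$ and $y$ is at most $\theta\in[\pi/2,\pi)$. Then*

$$c\,\kappa^{\pi/(2\pi-2\theta)}\le\frac{N(\mathcal C,\epsilon)}{\ln(1/\epsilon)}\le C(6\kappa)^{7/\sin\theta}.$$

*(ii) Add instead the condition $\langle y,s\rangle\ge-\varrho\|y\|^2$, with $\varrho\ge0$. If $\varrho L\ge1$, then $N(\mathcal C,\epsilon)=\infty$. If $\varrho L<1$, then, up to absolute constant factors,*

$$N(\mathcal C,\epsilon)\asymp\frac{\kappa}{1-\varrho L}\ln\frac1\epsilon .$$

**Proof of Corollary 1.** In both cases $W\supset[L/2,L]$, so $g_W\le C$ on $|z|\le L$.

(i) The angle condition is the family of inequalities $2\langle y,s\rangle+|\cos\theta|(t\|s\|^2+\|y\|^2/t)\ge0$, $t>0$. Its region is $W=\{\mu\le|z|\le L,\ |\arg z|\le\theta\}$. Lemma 3 gives $g\le C\kappa^{-\pi/(2\pi-2\theta)}$, which proves the lower bound. For the upper bound, apply Theorem 1 with $d(t)=\max\{\mu,t\}\sin\theta$.

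(ii) If $\varrho L\ge1$, then $-L\in W$. Otherwise scale so that $L=1$, and put $h=\sqrt{1-\varrho^2}$ and $w=1/z$. The region becomes $\{1\le|w|\le\kappa,\ \operatorname{Re}w\ge-\varrho\}$. Apply Lemma 2 along the points

$$0,\quad-\varrho+h/2,\quad-\varrho-h/2,\quad-2\kappa,\quad\infty,$$

using the admissible discs $|w|<1$, $|w+\varrho|<h$, $\operatorname{Re}w<-\varrho$ and $|w|>\kappa$. The four factors are at most $C/h$, $C$, $C\kappa/h$ and $C$. This proves the upper bound.

For the lower bound, apply the edge estimate (4) to $[-\varrho/(1+h),0]$ in the first disc and to $[-\varrho-\sqrt{\kappa^2-\varrho^2},-\varrho-h]$ in the third. These intervals are disjoint. Their hyperbolic lengths are $\ln((1+\varrho)/h)$ and $\ln(\sqrt{\kappa^2-\varrho^2}/h)$. Hence $\coth(g/2)\ge c\kappa/h^2$. Since $g\le C$, it follows that $1/g\ge c\kappa/h^2$. □

**Second comparison: eigenvalue conditions.**

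Eigenvalues alone do not control Krylov methods, even for linear systems [21]. We therefore include a bound on the resolvent.

**Definition 3.** *Let $\Sigma\subset\mathbb C$ be bounded, open and symmetric about the real axis, with $0\notin\overline\Sigma$. The class $\mathcal E(\Sigma,K)$ consists of the $C^\infty$ mappings such that, for all $x$ and all $z\notin\Sigma$,*

$$\|F'(x)\|\le K,\qquad\|(F'(x)-zI)^{-1}\|\le K .$$

Suppose that $\overline\Sigma$ does not separate $0$ from $\infty$. Runge's theorem gives a real polynomial $p$ with $p(0)=1$ and $|p|\le1/2$ near $\overline\Sigma$. Cauchy's formula then gives $\|p(F')^k\|\le C_\Sigma K2^{-k}$. So the affine members of $\mathcal E(\Sigma,K)$ can be solved with $O_\Sigma(\ln(K/\epsilon))$ evaluations.

We will show that nonlinear members can imitate a matrix whose eigenvalues lie far outside $\Sigma$. The construction moves a complex pair of eigenvalues by rank-one perturbations of mean zero. Each perturbation uses one new coordinate. Put

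$$Q(u,v)=\begin{pmatrix}u&1\\-v&u\end{pmatrix},$$

which has eigenvalues $u\pm i\sqrt v$ when $v\ge0$.

**Lemma 6.** *There is $h_0\in(0,1)$ with the following property. Let $|u|\le1$, $0\le v\le1$, $0\le h\le h_0$ and $\chi=1+40h$. There are $\alpha,\beta\in\mathbb R^2$, $\sigma,u^+,v^+\in\mathbb R$ and $M\in\mathbb R^{2\times2}$, depending smoothly on $u,v,h$ and an angle $\vartheta$, such that*

$$\left[\begin{pmatrix}Q(u,v)&0\\0&5\end{pmatrix}+\begin{pmatrix}\alpha\\\sigma\end{pmatrix}(1,0,1)\right]\begin{pmatrix}M\\\beta^T\end{pmatrix}=\chi\begin{pmatrix}M\\\beta^T\end{pmatrix}Q(u^+,v^+), \tag{7}$$

*and:*

*(i) $\alpha$ and $\sigma$ have mean zero in $\vartheta$;*

*(ii) the first row of $M$ is $(1,0)$, and $\|\alpha\|+\|M-I\|\le Ch$, $\|\beta\|\le C$, $|\sigma|\le2$;*

*(iii) $|u^+|\le1$ and $(1+h)v-1600h^2\le\chi^2v^+\le(1+h)v$.*

**Proof of Lemma 6.** Put $r=5-u\in[4,6]$, and define

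$$r'=\frac r{1+h}+\cos\vartheta,\qquad \nu=\frac{rh}{2(1+h)}-h\Big(v+\frac{r^2}{(1+h)^2}\Big)\cos\vartheta,$$

$$P(w)=(w-r')\big(w^2-2\nu w+(1+h)v\big).$$

The means of $r'+2\nu$, of $2\nu r'$ and of $(1+h)r'$ are $r$, $-hv$ and $r$, respectively. So the mean of $P$ is $(w-r)(w^2+v)$.

Let $B$ be the matrix in square brackets in (7). The characteristic polynomial of $B-uI$ is

$$(w-r)(w^2+v)-(w-r)(\alpha_1w+\alpha_2)-\sigma(w^2+v).$$

Since $r^2+v\ge16$, the polynomials $(w-r)w$, $w-r$ and $w^2+v$ form a basis of the quadratics. So exactly one choice of $(\alpha,\sigma)$ makes this polynomial equal to $P$. The choice is smooth, has mean zero, and equals $(0,0,\cos\vartheta)$ when $h=0$.

Set $u^+=(u+\nu)/\chi$ and $v^+=((1+h)v-\nu^2)/\chi^2$. Since $|\nu|\le40h$, part (iii) holds.

For small $h$, the root $r'$ is uniformly separated from the other two roots. So the invariant plane of $B$ belonging to those two roots depends smoothly on the parameters. At $h=0$ the plane is complementary to the eigenvector $(0,0,1)^T$. Hence it is a graph over the first two coordinates for all small $h$.

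Choose $f_2$ in this plane with first coordinate $0$, scaled so that $f_1=\chi^{-1}(B-(u+\nu)I)f_2$ has first coordinate $1$. At $h=0$, the first two rows of $(f_1,f_2)$ form the identity matrix, so this normalization is possible for small $h$. The Cayley–Hamilton theorem on the plane gives (7) with columns $f_1,f_2$. The bounds in (ii) follow from smoothness and compactness. □

The next lemma iterates this step and realizes the resulting matrices as Jacobians. The realization uses the corrugations of Gromov's convex integration [22], in the explicit form of Theillière [23].

**Lemma 7.** *Let $0<\delta\le1/2$, $|\lambda|\le1$ and $|\operatorname{Im}\lambda|\ge\delta$. There is a positive diagonal matrix $\Gamma$ such that the linear mapping $[\lambda]\oplus\Gamma$ is a uniform limit, on the whole space, of $C^\infty$ mappings $G$ satisfying*

$$\|G'(x)\|\le\delta^{-C},\qquad\|(G'(x)-zI)^{-1}\|\le\delta^{-C}\quad\text{for all }x\text{ and all }|z|\le1 .$$

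**Proof of Lemma 7.** Put $\tau=\ln(4/\delta^2)$. Let $\ell$ be the least integer for which

$$h:=3\tau/\ell\le\min\{h_0,\ \delta^2e^{-240\tau}/3200\}.$$

Then $\ell\le\delta^{-C}$ and $\chi^\ell\le e^{120\tau}\le\delta^{-C}$.

*The matrices.* Work in $\mathbb R^2\oplus\mathbb R^\ell$. Let $e$ be the first coordinate vector, and let $p_1,\dots,p_\ell$ be the last $\ell$ coordinate vectors. Put $b_j=e+p_j$. Start with

$$u_0=\operatorname{Re}\lambda,\quad v_0=(\operatorname{Im}\lambda)^2,\quad\Gamma=5\operatorname{diag}(1,\chi,\dots,\chi^{\ell-1}),\quad A_0=Q(u_0,v_0)\oplus\Gamma .$$

Let $V_0$ be the inclusion of $\mathbb R^2$. At step $j$, apply Lemma 6 to $(u_{j-1},v_{j-1})$ with a new angle $\vartheta_j$. Call the results $\alpha_j,\beta_j,\sigma_j,M_j,u_j,v_j$, and put

$$a_j=\chi^{j-1}(V_{j-1}\alpha_j+\sigma_jp_j),\qquad A_j=A_{j-1}+a_jb_j^T,\qquad V_j=V_{j-1}M_j+p_j\beta_j^T .$$

By Lemma 6(iii) and the choice of $h$, induction gives

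$$v_j\le1,\qquad\chi^{2j}v_j\ge(1+h/2)^j\delta^2 .$$

So every step is defined, and $\chi^{2\ell}v_\ell\ge e^{h\ell/3}\delta^2=4$. The vector $a_j$ is a smooth function of $\vartheta_1,\dots,\vartheta_j$ with mean zero in $\vartheta_j$.

We have $e^TV_j=(1,0)$, and $p_k^TV_j=0$ for $k>j$. Therefore $b_j^T(V_{j-1},p_j)=(1,0,1)$. Also $b_k^Tp_j=0$ for $k\ne j$. Induction with (7) now yields

$$A_jV_j=\chi^jV_jQ(u_j,v_j),\qquad A_\ell p_j=\chi^{j-1}\big((5+\sigma_j)p_j+V_{j-1}\alpha_j\big). \tag{8}$$

From $\|V_j\|\le(1+Ch)\|V_{j-1}\|+C$ we obtain $\|V_j\|\le C\ell e^{C\tau}\le\delta^{-C}$. Hence $\|A_\ell\|\le\delta^{-C}$.

*The resolvent.* Let $|z|\le1$, and let complex row vectors satisfy $\xi(A_\ell-zI)=f$. Put $w_j=\xi V_j$.

Both eigenvalues of $\chi^\ell Q(u_\ell,v_\ell)$ have modulus at least $2$. So $\chi^\ell Q(u_\ell,v_\ell)-zI$ has determinant of modulus at least $1$, and its inverse has norm at most $C\chi^\ell$. The first identity in (8) then gives $\|w_\ell\|\le\delta^{-C}\|f\|$.

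The second identity in (8) gives

$$(5+\sigma_j-\chi^{1-j}z)\,\xi p_j+w_{j-1}\alpha_j=\chi^{1-j}fp_j .$$

The first factor has modulus at least $2$. Hence $|\xi p_j|\le Ch\|w_{j-1}\|+\|f\|$. Since $w_j=w_{j-1}M_j+(\xi p_j)\beta_j^T$, we obtain, after decreasing $h_0$ if necessary,

$$\|w_{j-1}\|\le(1+Ch)\|w_j\|+C\|f\| .$$

Thus all $w_j$ and all $\xi p_j$ are bounded by $\delta^{-C}\|f\|$. The coordinates of $\xi$ are $w_0$ and the numbers $\xi p_j$. So $\|(A_\ell-zI)^{-1}\|\le\delta^{-C}$ for every choice of the angles.

*The mapping.* Let $\Phi_j$ be the integral of $a_j$ from $0$ to $\vartheta_j$ in its last variable. It is smooth, and it is periodic because $a_j$ has mean zero. For small $\varepsilon>0$, put

$$\vartheta_j(x)=\varepsilon^{-j}b_j^Tx,\qquad G(x)=A_0x+\sum_{j=1}^\ell\varepsilon^j\,\Phi_j\big(\vartheta_1(x),\dots,\vartheta_j(x)\big).$$

Uniformly in $x$, we have $G(x)=A_0x+O(\varepsilon)$ and $G'(x)=A_\ell(\vartheta(x))+O(\varepsilon)$. So, for small $\varepsilon$, the Jacobian satisfies the bounds above up to a factor $2$. Conjugating the first two coordinates by $\operatorname{diag}(1,\operatorname{Im}\lambda)$ turns $Q(u_0,v_0)$ into $[\lambda]$, at the cost of a further factor $1/\delta$. □

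**Theorem 4.** *Let $\Sigma$ be as in Definition 3.*

*(i) If $\Sigma$ misses the negative or the positive real half-axis, then $N(\mathcal E(\Sigma,K),\epsilon)\le Ce^{14K^2}\ln(1/\epsilon)$ for every $K$.*

*(ii) If $\Sigma$ meets the real axis, then $N(\mathcal E(\Sigma,K),\epsilon)\ge\exp(K^c)\ln(1/\epsilon)$ for all $K\ge K_0(\Sigma)$.*

*(iii) If $\Sigma$ meets both half-axes, then $N(\mathcal E(\Sigma,K),\epsilon)=\infty$ for all $K\ge K_0(\Sigma)$.*

**Proof of Theorem 4.** We use Hadamard's theorem [24]: a $C^1$ mapping of $\mathbb R^n$ whose inverse Jacobians have norm at most $K$ is a diffeomorphism with a $K$-Lipschitz inverse.

(i) Replacing $F$ by $-F$ if necessary, assume that $\Sigma$ misses $(-\infty,0]$. Hadamard's theorem, applied to $F+tI$, gives Assumption 1 with $L=K$ and $d=1/K$. Now apply Theorem 1.

(ii) Choose a real $a$ and $0<\eta\le|a|$ such that $\{|z-a|\le2\eta\}\subset\Sigma$. For small $\delta>0$, put

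$$E=\{z:\ 2|a|\le|z|\le4|a|,\ \ \delta\le|\arg z|\le\pi-\delta\}.$$

This set contains the segment $[2i|a|,4i|a|]$, so $g_E\le C$ on $|z|\le4|a|$. Lemma 3 gives

$$g_E(0)\le C\,2^{-\pi/(2\delta)}\le e^{-1/\delta}$$

for small $\delta$, because $\frac\pi2\ln2>1$.

For $z\in E$, the number $\lambda=\eta/(z-a)$ satisfies $|\lambda|\le1$ and $|\operatorname{Im}\lambda|\ge c_\Sigma\delta$. The mappings $G$ of Lemma 7 are diffeomorphisms. The mappings $H=aI+\eta G^{-1}$ converge uniformly to $[z]\oplus\Gamma_z$, where $\Gamma_z=aI+\eta\Gamma^{-1}$. For $\zeta\notin\Sigma$ we have $|\zeta-a|\ge\eta$ and

$$(H'-\zeta I)^{-1}=-\frac1{\zeta-a}\,G'\Big(G'-\frac\eta{\zeta-a}I\Big)^{-1}.$$

Hence $H\in\mathcal E(\Sigma,K_1)$ with $K_1=C_\Sigma\delta^{-C}$. We take $C_\Sigma$ large enough that $aI$ also lies in this class.

Now fix a method using $N$ evaluations, and apply Lemma 5. If $n$ is large, we can place all the blocks $\Gamma_z$ in a subspace orthogonal to the range of $U$, to the queries and to the output. Replace $aI$ by these blocks on that subspace. The resulting affine mapping $\bar F$ agrees with (6) at $0$, at the queries and at the output.

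The class $\mathcal E(\Sigma,K_1)$ is closed under orthogonal direct sums and under the addition of constants. So $\bar F$ is a uniform limit of members of this class. Correct these approximations by multiples of fixed, disjointly supported bump functions, so that they agree with $\bar F$ at the finitely many points just listed. The corrections tend to zero in the $C^1$ norm. We thus obtain $F\in\mathcal E(\Sigma,2K_1)$ on which the method makes the same queries, returns the same point and has the same residual.

By (5), success requires $N\ge e^{1/\delta}\ln(1/\epsilon)$. Take $\delta=K^{-1/(2C)}$. Then $2K_1\le K$ for large $K$, and (ii) follows.

(iii) Let $a>0>a'$ belong to $\Sigma$, and let $E$ be the circle with diameter $[a',a]$. Choose $\eta$ so that the closed discs of radius $2\eta$ about $a$ and $a'$ lie in $\Sigma$.

If $z\in E$ is within $\eta$ of $a$ or $a'$, the block $[z]$ already has resolvent norm at most $1/\eta$ outside $\Sigma$. Every other $z\in E$ has $|z-a|\ge\eta$ and $|\operatorname{Im}z|\ge c_\Sigma$, so its block can be approximated as in (ii). The resulting constant $K_1$ depends only on $\Sigma$. Since $M_N(E)=1$, the argument of (ii) shows that no fixed number of evaluations guarantees any decrease of the residual. □

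**Remark 2.**

*(i) Part (ii) applies to an arbitrarily small disc about $1$, and part (iii) to two arbitrarily small discs about $\pm1$. In both cases every linearization of $F$ can be solved with $O_\Sigma(\ln(K/\epsilon))$ products.*

*(ii) The Jacobians in these examples are not symmetric, and they oscillate rapidly. Theorem 4 makes no claim about classes that also impose symmetry or a fixed bound on $F''$.*

## 4. Applications in Image Deblurring

A nonlinear sensor response gives a simple model that can fail to be monotone but still satisfies Assumption 1. Let the blurring matrix $B$ satisfy $\|B\|\le1$ and $\langle Bs,s\rangle\ge0$ for all $s$. It need not be symmetric. Let $\phi$ act pixel by pixel, with difference quotients in $[\alpha,1]$, where $\alpha>0$. For an observed image $b$ and $0<\mu\le1$, consider the regularized equation

$$F(x)=\phi(Bx)+\mu x-b=0. \tag{9}$$

Its secants have the form $y=DBs+\mu s$, where $D$ is diagonal with entries in $[\alpha,1]$.

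To see that monotonicity can fail, let $B$ average two pixels, and take $D=\operatorname{diag}(1,1/4)$ and $s=(-1,2)^T$. Then $\langle y,s\rangle=5\mu-1/4$, which is negative for $\mu<1/20$.

For every $t\ge0$, however,

$$\langle y+ts,D^{-1}s\rangle\ge(t+\mu)\langle s,D^{-1}s\rangle .$$

The Cauchy–Schwarz inequality with weight $D^{-1}$ gives $\|y+ts\|\ge\sqrt\alpha\,(t+\mu)\|s\|$. So Assumption 1 holds with $L=2$ and $\mathcal I\le\alpha^{-1/2}\ln(5/\mu)$.

By Theorem 1, Equation (9) has a unique solution. Algorithm 1 halves the residual with at most $2(5/\mu)^{7/\sqrt\alpha}$ evaluations, whatever the number of pixels, and it uses neither $B^T$ nor $\phi^{-1}$. This bound illustrates the hypothesis. We do not claim that it is optimal for the special structure of (9).

## 5. Conclusions

For secant classes satisfying Assumption 2, dimension-free solvability requires exactly that the negative real half-axis be free of secant numbers. This is much weaker than monotonicity. For an ill-conditioned class defined by a fixed number of inequalities, nonlinear equations then cost only a constant factor more than linear ones.

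Eigenvalue conditions obey a similar criterion, but their linear theory is misleading. A linear method needs only some path in the complex plane from $\infty$ to $0$ that avoids the spectrum. For nonlinear equations with a large resolvent bound, a real path is necessary, and the cost can be exponential even when one exists.

Our lower bounds concern deterministic methods, and we have not attempted to optimize constants or to assess practical performance. Several questions remain open: the exact exponent in Corollary 1(i), the best dependence on $m$ in Theorem 3, the exact power of $K$ in Theorem 4, and the validity of Theorem 4 for randomized methods.
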